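# A SHORT PROOF OF CONVERGENCE FOR GAUSSIAN MIXTURE MODEL-BASED RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, complete proof that the Gaussian mixture model-based random search (GMRS) algorithm of Sun et al. (2018) converges to the optimal value with probability one. As in the original theorem, the feasible set is compact, the near-optimal sets have positive measure, and the sample means obey summable tail bounds. We make explicit that the mixture is fitted to feasible points and that the floor on the estimates does not exceed the optimal value. The proof uses one density bound and one count of estimation errors. It makes no use of the metamodel, and it needs a weaker summability condition than the original. Under stated conditions on the metamodel, the argument also covers Gaussian process-based search when the near-optimal sets have relative interiors of positive measure. An example with specially chosen weight functions shows that positive measure alone is not enough for that algorithm.

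## 1 INTRODUCTION

Random search algorithms for continuous optimization via simulation (COvS) have two tasks. They must visit a nearly optimal solution, and they must not be misled by noise at the growing number of solutions already visited. Convergence proofs have long been organized around these tasks. Solis and Wets (1981) treated the first for noise-free problems, by requiring that no set of positive measure be missed forever. Devroye (1976a; 1976b) studied noisy search, including algorithms that store earlier solutions and observations; see also Devroye and Krzyżak (2002). Andradóttir and Prudius (2010) proved convergence for adaptive search with resampling. Their work is the closest to ours, and we take from that line of analysis the device of controlling all the sample sizes that an adaptive rule might select. More recently, Wang et al. (2025) analyzed Gaussian process-based algorithms whose sampling densities are bounded below. Zhou and Jiang (2026) and Zhou and Spall (2026) analyzed blind search with averaging and thresholding, using both Borel–Cantelli lemmas.

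Sun et al. (2018) proposed two COvS algorithms. GPS-COvS adapts the Gaussian process-based search (GPS) of Sun et al. (2014). Their main algorithm, GMRS, replaces the GPS sampling distribution by a fitted Gaussian mixture model (GMM). For GPS-COvS they outline a convergence proof, which reduces the claim to two statements about events that occur infinitely often and leaves both unproved. For GMRS they refer to that outline. We know of no complete published proof of the GMRS theorem.

In this paper, we prove it directly, under its original assumptions and the conventions stated in §2 and §3.2. The two-task structure is classical, and so are the probabilistic tools. The simplification comes from three observations.

- The mixture parameters are weighted averages over feasible points. This bounds the sampling density from below whatever the weights are, so neither the metamodel nor the quality of the fit has to be analyzed.
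- Solutions are never forgotten, so one visit to a near-optimal set is enough. A one-line inequality gives that visit, in place of the second Borel–Cantelli lemma or its conditional version.
- An inaccurate sample mean needs to be counted only once, and not again at every later iteration. One count handles both overestimation and underestimation, and it removes a factor from the original summability condition.

We set up the problem in §2, and we describe GMRS and prove its convergence in §3. In §4, which the main proof does not need, we turn to GPS-COvS. There we prove convergence under a stronger assumption on the near-optimal sets and show that the original assumption can fail to suffice. §5 concludes.

## 2 RANDOM SEARCH FOR COVS PROBLEMS

We consider the problem

$$h^*=\sup_{x\in\Theta}h(x),\qquad h(x)=\mathrm E[H(x,\xi)], \tag{1}$$

where $\Theta\subset\Re^d$ is nonempty and compact, $h$ is measurable, and $h^*<\infty$. Let $\nu$ denote Lebesgue measure, let $D$ be the diameter of $\Theta$, and let $\Theta_\varepsilon=\{x\in\Theta: h(x)\ge h^*-\varepsilon\}$.

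Both algorithms start from a fixed number of uniformly sampled solutions, which form the set $\Theta_0$. Iteration $k\ge1$ adds at most $s$ solutions, and $\Theta_k$ is the set of all solutions visited so far. Each solution $x$ comes with a sequence of observations $H_1(x),H_2(x),\ldots$. Given $x$ and the earlier history, these are i.i.d. copies of $H(x,\xi)$. Write $\bar H_n(x)$ for the mean of the first $n$.

By the end of iteration $k$, a simulation-allocation rule (SAR) has read the first $N_k(x)$ observations at each $x\in\Theta_k$. The rule may be adaptive, but it must ensure that $N_k(x)\ge N_k$, where $\{N_k\}$ is deterministic, nondecreasing and unbounded. The estimates are

$$\hat h_k(x)=\max\{\bar H_{N_k(x)}(x),\underline M\},\qquad \hat h_k^*=\max_{x\in\Theta_k}\hat h_k(x).$$

The floor $\underline M$ is intended to be a very low number. We take this to mean $\underline M\le h^*$, which is necessary for convergence because $\hat h_k^*\ge\underline M$. We let $\mathscr F_k$ denote the history through iteration $k$, and we run the algorithms without stopping.

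## 3 GMM-BASED RANDOM SEARCH

### 3.1 The Fitted Mixtures

GMRS samples from densities of the form

$$g_\theta(x)=\sum_{j=1}^K\pi_j\,\mathscr N(x\,|\,\mu_j,v_j\mathbf I),\qquad \pi_j\ge0,\quad \sum_{j=1}^K\pi_j=1 .$$

The parameters are fitted by a Monte Carlo EM (MCEM) algorithm from auxiliary points $z_1,z_2,\ldots$, finitely many of which are drawn from the previous mixture. Each M step sets

$$\mu_j=\frac{\sum_i u_{ij}z_i}{\sum_i u_{ij}},\qquad v_j=\sigma_0^2+\frac{\sum_i u_{ij}\|z_i-\mu_j\|^2}{\sum_i u_{ij}}. \tag{2}$$

Here $\sigma_0^2>0$ is a fixed regularization value, and $u_{ij}\ge0$ is the importance weight of $z_i$ multiplied by the responsibility of component $j$ for $z_i$. These are Equations (7) and (8) of Sun et al. (2018), with the regularization from Step 3 of their MCEM algorithm. Components with small proportions are pruned, and the remaining proportions are normalized.

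The target of the fit is the GPS sampling density, which is a density on $\Theta$. Hence $u_{ij}=0$ when $z_i\notin\Theta$. The original formulas do not display this indicator, but their change of measure requires it. If all the weights vanish, the update is undefined and the auxiliary sample is redrawn.

### 3.2 Algorithm Description

**GMRS Algorithm**

**Step 0.** Sample $\Theta_0$, compute the initial estimates, and set $k=0$.

**Step 1.** Set $k=k+1$. Run MCEM to obtain $g_{\theta_k}$, whose means and variances come from the last M step (2).

**Step 2.** Draw $s$ independent candidates from $g_{\theta_k}$ and add them to $\Theta_{k-1}$ to form $\Theta_k$.

**Step 3.** Apply the SAR, and update the estimates and the metamodel.

**Step 4.** Compute $\hat h_k^*$, adjust the number of components, and go to Step 1.

A Gaussian candidate may fall outside $\Theta$, and the original description does not say what happens then. We allow it to be dropped, redrawn or mapped into $\Theta$. We require only that feasible draws be kept.

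### 3.3 Convergence

We use two assumptions.

**Assumption 1** $\nu(\Theta_\varepsilon)>0$ for every $\varepsilon>0$.

This is Assumption 1 of Sun et al. (2018). It does not require $h$ to be continuous.

**Assumption 2** For every $\varepsilon>0$, there are a number $N(\varepsilon)$ and constants $\lambda(n,\varepsilon)\ge0$ such that, at every visited solution $x$ and conditionally on its location,

$$P\{|\bar H_n(x)-h(x)|\ge\varepsilon\}\le\lambda(n,\varepsilon)\quad\text{for all } n>N(\varepsilon),$$

and $\sum_{k\ge1}\sum_{n\ge N_k}\lambda(n,\varepsilon)<\infty$.

Sun et al. (2018) assume that $\sum_{k\ge1}|\Theta_k|\sum_{n\ge N_k}\lambda(n,\varepsilon)<\infty$. Since $|\Theta_k|\ge1$, their assumption implies ours. The next theorem therefore contains their Theorem 2.

**Theorem 1** Apply GMRS, as specified in §2–§3.2, to Problem (1). Under Assumptions 1 and 2, $\hat h_k^*\to h^*$ w.p.1 as $k\to\infty$.

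*Proof.* Fix $\varepsilon>0$. Let $T$ be the first $k$ for which $\Theta_k$ meets $\Theta_\varepsilon$, with $T=\infty$ if there is none.

*One visit.* By (2), each $\mu_j$ is a convex combination of points of $\Theta$, so it is within distance $D$ of every point of $\Theta$. By (2) again, $\sigma_0^2\le v_j\le\sigma_0^2+D^2$. Thus every component density, and hence every $g_{\theta_k}$ with $k\ge1$, is at least

$$\beta=\big(2\pi(\sigma_0^2+D^2)\big)^{-d/2}e^{-D^2/(2\sigma_0^2)}$$

on $\Theta$. Whatever the history, the first draw of the next iteration therefore lands in $\Theta_\varepsilon$ with probability at least $p=\beta\nu(\Theta_\varepsilon)>0$. It follows that

$$p\,P\{T=\infty\}\le p\,P\{T>k\}\le P\{T=k+1\}. \tag{3}$$

The events on the right are disjoint, so their probabilities tend to zero. Hence $T<\infty$ w.p.1.

*Finitely many errors.* Let $t(x)$ be the iteration at which $x$ is first visited, with $t(x)=1$ for the starting solutions. Call a pair $(x,n)$ an *error* if

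$$n\ge N_{t(x)},\qquad n>N(\varepsilon),\qquad |\bar H_n(x)-h(x)|\ge\varepsilon .$$

At most $|\Theta_0|+s$ solutions share a value of $t(x)$. The expected number of errors is therefore at most

$$(|\Theta_0|+s)\sum_{t\ge1}\sum_{n\ge N_t}\lambda(n,\varepsilon)<\infty,$$

so w.p.1 there are only finitely many. For all large $k$, the number $N_k$ then exceeds both $N(\varepsilon)$ and every $n$ that occurs in an error. For such $k$ and any $x\in\Theta_k$, the pair $(x,N_k(x))$ is not an error, although $N_k(x)\ge N_k\ge N_{t(x)}$. Thus

$$|\bar H_{N_k(x)}(x)-h(x)|<\varepsilon\quad\text{for all }x\in\Theta_k. \tag{4}$$

*Conclusion.* Since $\underline M\le h^*$, (4) gives $\hat h_k^*\le h^*+\varepsilon$. For $k\ge T$, applying (4) to a visited point of $\Theta_\varepsilon$ gives $\hat h_k^*\ge h^*-2\varepsilon$. So $\limsup_k|\hat h_k^*-h^*|\le2\varepsilon$ w.p.1. Taking $\varepsilon=1,1/2,1/3,\ldots$ completes the proof. □

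**Remark 1** The count of errors is the usual proof of the first Borel–Cantelli lemma, and (3) is the elementary idea behind Lévy's conditional version of the second. The count covers every sample size that the SAR might choose, so an adaptive SAR needs no separate treatment.

**Remark 2** In the moment example of Sun et al. (2018), $\lambda(n,\varepsilon)=C(\varepsilon)/n^l$ with $l\ge2$, and $N_k=C_1k^c+C_2$. Then $\sum_{n\ge N_k}\lambda(n,\varepsilon)=O(k^{-c(l-1)})$. Theorem 1 applies when $c(l-1)>1$, whereas the original condition calls for $c(l-1)>2$.

## 4 THE GPS ALGORITHM FOR COVS PROBLEMS

GPS-COvS samples directly from a density built on a metamodel. Given the visited solutions $x_i\in\Theta_k$, the metamodel is

$$Y_k(x)=M(x)+\sum_i\omega_i(x)\big[\hat h_k(x_i)-M(x_i)+\zeta_i\big].$$

Here $M$ is a centered Gaussian process, independent of the history, with variance $\sigma^2>0$ and correlation function $\gamma$. Given $\mathscr F_k$, the $\zeta_i$ are centered normal variables, independent of each other and of $M$. The variance of $\zeta_i$ is $\hat\sigma_k^2(x_i)/N_k(x_i)$, where $\hat\sigma_k^2$ is the sample variance raised to a positive floor.

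Let $m_k(x)=\sum_i\omega_i(x)\hat h_k(x_i)$ and $V_k(x)$ be the conditional mean and variance of $Y_k(x)$, and let $\Phi$ be the standard normal distribution function. Iteration $k+1$ draws $s$ solutions from the density on $\Theta$ proportional to

$$q_k(x)=P\{Y_k(x)>\hat h_k^*\mid\mathscr F_k\}=\Phi\left(\frac{m_k(x)-\hat h_k^*}{\sqrt{V_k(x)}}\right).$$

Sun et al. (2018) leave the conditions on $\gamma$ and $\omega$ to Sun et al. (2014). We use the following formulation, which is recalled from that paper and has not been checked against its text. The results of this section refer to this formulation.

**Condition 1** The correlation is $\gamma(x,y)=\rho(\|x-y\|)$, where $\rho$ is nonincreasing and $0\le\rho(r)<1$ for $r>0$. The weights $\omega_i(x)$ are continuous in $x$, nonnegative, sum to one, and satisfy $\omega_i(x_i)=1$.

### 4.1 Convergence

The variance $V_k$ can become small near visited solutions, so the uniform density bound of §3 is not available. We compensate by strengthening Assumption 1.

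**Assumption 3** For every $\varepsilon>0$, the interior of $\Theta_\varepsilon$ relative to $\Theta$ has positive measure.

Assumption 1 implies Assumption 3 if $h$ is continuous at almost every point of $\Theta$, because every continuity point in $\Theta_{\varepsilon/2}$ is relatively interior to $\Theta_\varepsilon$. The proof below uses the fact that the variance stays large away from visited solutions. This idea comes from Sun et al. (2014), and it is related to the no-empty-ball property of Vazquez and Bect (2010).

**Theorem 2** Apply GPS-COvS to Problem (1) in the setting of §2. Under Condition 1 and Assumptions 2 and 3, $\hat h_k^*\to h^*$ w.p.1 as $k\to\infty$.

*Proof.* Fix $\varepsilon>0$. The count of errors in Theorem 1 does not depend on the sampling distribution. Hence, w.p.1, (4) holds and $\hat h_k^*\le h^*+\varepsilon$ for all large $k$. It remains only to show that $T<\infty$ w.p.1.

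Let $B$ be the set of points of $\Theta$ at distance at least $r$ from every point of $\Theta\setminus\Theta_\varepsilon$. As $r\downarrow0$, these sets increase to the relative interior of $\Theta_\varepsilon$, so we can fix $r>0$ with $\nu(B)>0$. If $T>k$ and $x\in B$, the Cauchy–Schwarz inequality gives

$$\sigma\sqrt{V_k(x)}\ge\mathrm{Cov}(Y_k(x),M(x)\mid\mathscr F_k)=\sigma^2\Big(1-\sum_i\omega_i(x)\gamma(x,x_i)\Big)\ge\sigma^2(1-\rho(r)).$$

Also, $m_k\ge\underline M$ and $\int_\Theta q_k\,d\nu\le\nu(\Theta)$. On the event $A_k=\{T>k,\ \hat h_k^*\le h^*+\varepsilon\}$, the next draw therefore lands in $B\subseteq\Theta_\varepsilon$ with conditional probability at least

$$p=\frac{\nu(B)}{\nu(\Theta)}\,\Phi\left(\frac{\underline M-h^*-\varepsilon}{\sigma(1-\rho(r))}\right)>0 .$$

As in (3), $p\,P(A_k)\le P\{T=k+1\}\to0$. The indicator of $A_k$ converges w.p.1 to that of $\{T=\infty\}$, so $P\{T=\infty\}=0$. □

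### 4.2 An Example of Nonconvergence

Theorem 1 of Sun et al. (2018) asserts the convergence of GPS-COvS with Assumption 1 in place of Assumption 3. We do not prove that statement, and under Condition 1 alone it is false.

**Proposition 1** There are a noise-free problem and a metamodel that satisfy Condition 1 and both original assumptions, but for which GPS-COvS fails to converge with positive probability.

*Proof.* Take $\Theta=[0,1]$, $\Theta_0=\{x_0\}$, $s=1$, $H(x,\xi)=h(x)$ and $N_k(x)=N_k=k+2$. Let $\underline M=-2$ and $\rho(r)=e^{-r}$, and set $\sigma^2$ and the variance floor equal to 1.

List the dyadic rationals in $(0,1)$ by increasing denominator, as $1/2,1/4,3/4,1/8,\ldots$. Let $J_k\subset\Theta$ be the open interval of length $\ell_k=1/(4k^2)$ centered at the $k$th of them. The union $U$ of these intervals has measure at most $\pi^2/24<1/2$. Set $h=-1$ on $U$, $h=0$ on $[0,1/2)\setminus U$, and $h=1$ on $[1/2,1]\setminus U$. The last two sets have positive measure. So $h^*=1$, Assumption 1 holds, and the original Assumption 2 holds with $\lambda\equiv0$.

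Given distinct solutions $x_0,\ldots,x_k$ with $k\ge1$, put all the weight on $x_0$ when $x\in J_{k+1}$, and on the nearest of $x_1,\ldots,x_k$ otherwise. This defines a step function with finitely many jumps. Modify it by linear interpolation near the jumps and the points $x_i$, so that it becomes continuous and $\omega_i(x_i)=1$. The modification can be confined to a set $W_k$ with $\nu(W_k)\le2^{-k}\ell_{k+1}$. Condition 1 then holds.

Let $G_k=\{h(x_0)=0,\ x_1\in J_1,\ldots,x_k\in J_k\}$. On this event, $\hat h_k^*=0$. Since $q_0\equiv1/2$, the solution $x_1$ is uniform, and $P(G_1)>0$.

Suppose that $G_k$ occurs, where $k\ge1$. On $J_{k+1}\setminus W_k$ we have $m_k=0$ and $q_k=1/2$. Therefore

$$\int_{J_{k+1}}q_k\,d\nu\ge\ell_{k+1}/4. \tag{5}$$

Next, choose $a\ge1$ with $2^a-1\le k<2^{a+1}-1$. Every point of $\Theta$ is within $2^{-a}$ of a dyadic rational with denominator exactly $2^a$. That rational has an index $i$ with $2^{a-1}\le i\le k$, so it is within $\ell_i/2\le2^{-a}$ of $x_i$. Every point of $\Theta$ is thus within $2^{1-a}\le4/k$ of one of $x_1,\ldots,x_k$. Outside $J_{k+1}\cup W_k$, it follows that

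$$m_k=-1,\qquad V_k\le2(1-e^{-4/k})+\frac1{k+2}\le\frac9k,\qquad q_k\le\Phi(-\sqrt k/3)\le e^{-k/18}.$$

Together with (5), this shows that $x_{k+1}$ misses $J_{k+1}$ with conditional probability at most

$$b_k=\frac{e^{-k/18}+2^{-k}\ell_{k+1}}{\ell_{k+1}/4},$$

and $\sum_kb_k<\infty$. By (5) and $q_k\le1$, it also hits $J_{k+1}$ with conditional probability at least $\ell_{k+1}/4$. Consequently,

$$P\Big(\bigcap_{k\ge1}G_k\Big)\ge P(G_1)\prod_{k\ge1}\max\{1-b_k,\ \ell_{k+1}/4\}>0 .$$

On this intersection, $\hat h_k^*=0<h^*$ for every $k$. □

The weights in this example are tailored to $h$, so it says nothing about particular choices such as inverse-distance weights. It does not affect Theorem 1, which holds whatever metamodel supplies the importance weights.

## 5 CONCLUSIONS

We have proved the convergence of GMRS under its original assumptions, with the conventions on feasibility and on the floor made explicit. The regularized M step guarantees a visit to every near-optimal set, and a single count shows that estimation errors eventually cease. The same count gives the convergence of GPS-COvS under Condition 1 when the near-optimal sets have relative interiors of positive measure. We leave open whether positive measure alone suffices for GPS-COvS with the weight functions commonly used in practice.

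## REFERENCES

Andradóttir, S., and A. A. Prudius. 2010. "Adaptive Random Search for Continuous Simulation Optimization". *Naval Research Logistics* 57(6):583–604.

Devroye, L. P. 1976a. "On the Convergence of Statistical Search". *IEEE Transactions on Systems, Man, and Cybernetics* 6(1):46–56.

Devroye, L. P. 1976b. "On Random Search with a Learning Memory". In *Proceedings of the IEEE Conference on Cybernetics and Society*, 704–711.

Devroye, L., and A. Krzyżak. 2002. "Random Search under Additive Noise". In *Modeling Uncertainty*, edited by M. Dror, P. L'Ecuyer, and F. Szidarovszky, 383–417. Dordrecht: Kluwer.

Solis, F. J., and R. J.-B. Wets. 1981. "Minimization by Random Search Techniques". *Mathematics of Operations Research* 6(1):19–30.

Sun, L., L. J. Hong, and Z. Hu. 2014. "Balancing Exploitation and Exploration in Discrete Optimization via Simulation through a Gaussian Process-based Search". *Operations Research* 62(6):1416–1438.

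Sun, W., Z. Hu, and L. J. Hong. 2018. "Gaussian Mixture Model-based Random Search for Continuous Optimization via Simulation". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. IEEE.

Vazquez, E., and J. Bect. 2010. "Convergence Properties of the Expected Improvement Algorithm with Fixed Mean and Covariance Functions". *Journal of Statistical Planning and Inference* 140(11):3088–3095.

Wang, X., L. J. Hong, Z. Jiang, and H. Shen. 2025. "Gaussian Process-based Random Search for Continuous Optimization via Simulation". *Operations Research* 73(1):385–407.

Zhou, Z., and X. Jiang. 2026. "Blind Random Search with Noisy Loss Measurements: Averaging, Thresholding, and Almost Sure Convergence". arXiv:2609.04636.

Zhou, Z., and J. C. Spall. 2026. "Blind Random Search with Noisy Measurements: Almost Sure Convergence and Convergence Rates". arXiv:2610.33302.
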